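\documentclass[aps,pre,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\pf}{\noindent{\it Proof.}\ }
\newcommand{\epf}{\hfill$\square$\medskip}

\begin{document}

\title{Exits, exact counts and limit laws for the cascade of transitions with diagonal benefits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A cell that pays for information about its environment changes its set of active responses as the price of information falls. Das, Rao and Iyengar studied this cascade for $n$ nutrients with frequencies $f_i$ and diagonal benefits $E_i$. They showed that no response is ever switched off if all benefits or all frequencies are equal. We treat arbitrary positive frequencies and diagonal benefits. A benefit vector excludes switching off for all frequencies if and only if $\sum_j E_{\min}/E_j\ge n-2$. A frequency vector excludes it for all benefits if and only if $(n-2)f_{\max}\le1$. The largest possible number of transitions is exactly $(n-2)^2+1$, and it is attained on an open set of parameters. For independently drawn nutrients whose benefits are bounded and independent of their abundances, we find the joint limit law of any fixed number of initial transitions in the three extreme value classes. In the Gumbel class the rescaled transition points become a Poisson process. For power-law abundances the coding transition has an explicit limit law, which corrects the earlier conclusion that it diverges.
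\end{abstract}

\maketitle

\section{Introduction}

A cell gains free energy by making the enzymes that match the nutrient in front of it. To match them it must measure its surroundings, and measurement has a thermodynamic cost governed by mutual information~\cite{parrondo}. Balancing gain against cost is a rate distortion problem, a view that has also been applied to the origin of molecular codes~\cite{tlusty}. Das, Rao and Iyengar~\cite{dri} used it to model metabolism. They found that the optimal cell recruits its responses through a cascade of transitions as information becomes cheaper, much as clusters appear in deterministic annealing~\cite{rose}.

The simplest cascade switches each response on once and leaves it on. Lemma~1 of~\cite{dri} establishes this for diagonal benefits, where each response is useful for one nutrient only, provided that all benefits or all frequencies are equal. The case of equal benefits is the Hamming problem solved by Erokhin~\cite{erokhin}, and it reappears in the economics of rational inattention~\cite{cdl}. For general distortion measures a response can also leave the optimal repertoire~\cite[Sec.~2.7]{berger}. The simulations in~\cite{dri} show such exits when off-diagonal benefits are large, and cease to detect them when these are small. Later work has described the neighborhood of a transition~\cite{agmon1}, the tracking of solutions between transitions~\cite{agmon2}, and the first transition for scalar sources with Bregman losses~\cite{zou}. To our knowledge, it has not been determined when diagonal benefits produce exits, or how long their cascades can be.

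We answer both questions exactly. Theorem~\ref{thm:exit} replaces each of the two hypotheses of~\cite{dri} by a necessary and sufficient condition. Theorem~\ref{thm:count} shows that the longest diagonal cascade has $(n-2)^2+1$ transitions. We then turn to random environments, where~\cite{dri} estimated the scale of the first transition. For bounded benefits independent of the abundances, Theorem~\ref{thm:limit} gives the joint limit law of any fixed number of initial transitions. The next section recalls the model and puts its solution in a convenient form.

\section{Model}

There are $n\ge2$ nutrients $\alpha$ with frequencies $f_\alpha>0$, and $n$ responses $i$. Response $i$ yields the benefit $E_{i\alpha}=E_\alpha\delta_{i\alpha}$ on nutrient $\alpha$, where $E_\alpha>0$. For $\kappa>0$ the cell chooses the channel $p(i|\alpha)$ that maximizes
\begin{equation}
\sum_{i,\alpha}f_\alpha\,p(i|\alpha)E_{i\alpha}-\kappa^{-1}I(p),
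\end{equation}
where $I$ is the mutual information between nutrient and response. This is the rate distortion problem with the weighted Hamming distortion $E_\alpha(1-\delta_{i\alpha})$.

It is standard~\cite{berger,cover} that the optimal channels are $p(i|\alpha)\propto p(i)e^{\kappa E_{i\alpha}}$, where the marginal $p$ maximizes $\sum_\alpha f_\alpha\ln\sum_jp(j)e^{\kappa E_{j\alpha}}$ over probability vectors. Put
\[
u_i=\frac1{e^{\kappa E_i}-1},\qquad v_i=\frac{u_i}{f_i},\qquad g_i=f_iE_i .
\]
The function to be maximized is then $\sum_if_i\ln(1+p(i)/u_i)$, which is strictly concave. As in~\cite{dri}, its first-order conditions give
\begin{equation}\label{eq:water}
p(i)=f_i(\mu-v_i)_+,\qquad \sum_jf_j(\mu-v_j)_+=1,
\end{equation}
where $x_+=\max(x,0)$ and the second equation determines $\mu$. Multiplying all frequencies by a constant leaves $p$ unchanged, so we allow unnormalized $f$ unless stated otherwise.

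We call $i$ \emph{active}, \emph{marginal} or \emph{silent} according as $v_i<\mu$, $v_i=\mu$ or $v_i>\mu$. The active set $A(\kappa)$ is never empty. By \eqref{eq:water}, the three cases correspond to positive, zero and negative values of
\begin{equation}\label{eq:D}
D_i=1-\sum_jf_j(v_i-v_j)_+=1-\sum_ju_j(v_i/v_j-1)_+ ,
\end{equation}
which is continuous in $(\kappa,f,E)$.

\section{Analysis of diagonal cascades}

Let $\phi(x)=x/(1-e^{-x})$, an increasing bijection from $(0,\infty)$ to $(1,\infty)$, and write $\phi_i=\phi(\kappa E_i)$. Since $\kappa\,du_i/d\kappa=-\phi_iu_i$,
\begin{equation}\label{eq:cross}
\kappa\frac{d}{d\kappa}\ln\frac{v_i}{v_j}=\phi_j-\phi_i,\qquad \lim_{\kappa\to0}\frac{v_i}{v_j}=\frac{g_j}{g_i}.
\end{equation}
Thus $v_i/v_j$ is strictly increasing if $E_i<E_j$, and constant if $E_i=E_j$. By \eqref{eq:D}, $D_i\to-\infty$ as $\kappa\to0$ unless $g_i$ is maximal. Also $D_i\to1$ as $\kappa\to\infty$.

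For a nonempty set $B$ and $i\notin B$, define
\[
F_B=\sum_{j\in B}f_j,\qquad R_{B,i}(\kappa)=\frac{1+\sum_{j\in B}u_j}{u_i}.
\]
The function $R_{B,i}$ does not depend on the frequencies. The identity $u_i(R_{B,i}-F_B/f_i)=1-\sum_{j\in B}f_j(v_i-v_j)$ has two consequences. First,
\begin{equation}\label{eq:A}
D_i\le u_i\,(R_{B,i}-F_B/f_i),
\end{equation}
with equality if $B=\{j:v_j<v_i\}$. Second, if $B$ contains $A(\kappa)$ and has no silent member, then \eqref{eq:water} gives
\begin{equation}\label{eq:B}
u_i\,(R_{B,i}-F_B/f_i)=F_B(\mu-v_i).
\end{equation}
The analysis rests on the following convexity property, proved in Appendix~A. It is a statement of the kind studied in the theory of total positivity~\cite{karlin}, although the proof is direct.

\begin{lemma}\label{lem:convex}
$R_{B,i}$ is a strictly convex function of the variable $\phi_i$, and tends to infinity as $\kappa\to\infty$. Its slope has the sign of
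\[
N_{B,i}=\phi_i\Big(1+\sum_{j\in B}u_j\Big)-\sum_{j\in B}u_j\phi_j .
\]
As $\kappa\to0$,
\begin{equation}\label{eq:zero}
R_{B,i}\to\sum_{j\in B}\frac{E_i}{E_j},\qquad
\frac{dR_{B,i}}{d\phi_i}\to2-\sum_{j\in B}\Big(1-\frac{E_i}{E_j}\Big).
\end{equation}
\end{lemma}

A \emph{spell} of response $i$ is a maximal open interval of $\kappa$ on which $i$ is active. A positive left endpoint of a spell is an \emph{entry}, and a finite right endpoint is an \emph{exit}. Entries and exits are the \emph{transitions}, and we count them separately even when they occur at the same $\kappa$.

At each of its transitions $i$ is marginal, so $R_{A,i}=F_A/f_i$ with $A=A(\kappa)$, by \eqref{eq:B}. For each $A$ this equation has at most two roots. Hence there are finitely many spells, and each response has exactly one unbounded spell. A cascade without exits is therefore one in which each response is active precisely above a threshold, as in Lemma~1 of~\cite{dri}.

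\subsection{Transitions occur one at a time}

The genericity argument in~\cite{dri} assumes that each row of the benefit matrix has a density in $\mathbb R^n$, which excludes diagonal matrices. We need a version for the diagonal case. Call $(f,E)$ \emph{regular} if the $g_i$ are distinct, at most one response is marginal at any $\kappa$, and $N_{A(\kappa),i}\ne0$ whenever $i$ is marginal.

\begin{lemma}\label{lem:generic}
For every $E$, the pair $(f,E)$ is regular for Lebesgue almost every $f$. Suppose that $(f,E)$ is regular and that $\Lambda>0$ is not a transition point. Then all nearby parameters have the same sequence of entries and exits in $(0,\Lambda]$, and the transition points depend continuously on the parameters.
\end{lemma}

\pf Discard the null set on which two of the $g_i$ agree. By \eqref{eq:cross}, the equation $v_i=v_j$ then has at most one root $\kappa_{ij}$, which depends on $f$ only through $f_i$ and $f_j$. If $i$ and $j$ are marginal together, then $F_A=f_iR_{A,i}(\kappa_{ij})$ for a nonempty set $A$ disjoint from $\{i,j\}$. For fixed $f_i,f_j$ this confines the other frequencies to a hyperplane. If $i$ is marginal and $N_{A,i}=0$, then $F_A=f_i\min_\kappa R_{A,i}$, which is again a hyperplane. This proves the first claim.

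For regular parameters, let $i$ be marginal at $\kappa$. Equality holds in \eqref{eq:A}, with $B=A(\kappa)$, throughout a neighborhood of $(\kappa,f,E)$. So every zero of $D_i$ is simple, and the implicit function theorem applies to it. By continuity, a small perturbation creates no other zeros on a compact subset of $(0,\infty)$. It creates none near $\kappa=0$ either, since there \eqref{eq:D} makes every response except the one with the largest $g_i$ silent, uniformly for nearby parameters. \epf

\subsection{Exact conditions for exits}

\begin{theorem}\label{thm:exit}
Fix a response $i$.
\begin{enumerate}
\item[(a)] Given $E$, there is an $f$ for which $i$ has an exit if and only if $\sum_j(1-E_i/E_j)_+>2$.
\item[(b)] Given $f$, there is an $E$ for which $i$ has an exit if and only if $\sum_j(1-f_j/f_i)_+>2$.
\end{enumerate}
Consequently, a benefit vector gives a cascade without exits for every $f$ if and only if $\sum_jE_{\min}/E_j\ge n-2$. A normalized frequency vector gives a cascade without exits for every $E$ if and only if $(n-2)f_{\max}\le1$.
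\end{theorem}

The two cases treated in~\cite{dri} are those in which the sums in (a), or the sums in (b), vanish for all $i$. The theorem also shows that there are no exits when $n\le3$.

\medskip
\pf \emph{Necessity.} Let $i$ exit at $\kappa=r$, and put $A=A(r)$. Then $R_{A,i}=F_A/f_i$ at $r$, while \eqref{eq:A} gives $R_{A,i}>F_A/f_i$ just before $r$. Hence $N_{A,i}(r)\le0$. By strict convexity the limiting slope in \eqref{eq:zero} is negative, that is,
\begin{equation}\label{eq:three}
\sum_{j\in A(r)}\Big(1-\frac{E_i}{E_j}\Big)>2 .
\end{equation}
This gives necessity in (a).

For (b), write $u_j\phi_j=u_j+H(u_j)$, where
\[
H(u)=u(1+u)\ln\Big(1+\frac1u\Big)-u=\int_0^1\frac{(1-s)\,u}{u+s}\,ds .
\]
The integral shows that $H$ is concave and increases from $H(0+)=0$ to $H(\infty)=1/2$. In particular $H(\theta u)\le\max(1,\theta)H(u)$. Put $\theta_j=f_j/f_i$. When $i$ is marginal and $A$ is the active set, we have $1+\sum_Au_j=u_i\sum_A\theta_j$, so
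\begin{equation}\label{eq:NH}
N_{A,i}=1-\sum_{j\in A}\big[H(u_j)-\theta_jH(u_i)\big].
\end{equation}
An active $j$ has $u_j<\theta_ju_i$, so its bracket is at most $(1-\theta_j)_+H(u_i)$. At an exit, $N_{A,i}\le0$ and $H(u_i)<1/2$ now give $\sum_A(1-\theta_j)_+>2$.

\emph{Sufficiency.} It is enough to arrange that, at some $\kappa_0$, the active set is $B$, the only marginal response is $i$, and $N_{B,i}<0$. Equality then holds in \eqref{eq:A} near $\kappa_0$, and $D_i$ changes sign from positive to negative.

In (a), take $B=\{j:E_j>E_i\}$. By \eqref{eq:zero}, $N_{B,i}(\kappa_0)<0$ for some small $\kappa_0$. Set $f_j=u_j(\kappa_0)+1/|B|$ for $j\in B$, $f_i=u_i(\kappa_0)$, and $f_j=u_j(\kappa_0)/2$ otherwise. Then $\mu(\kappa_0)=1$ and the requirements hold.

In (b), take $B=\{j:f_j<f_i\}$ and $\kappa_0=1$. For large $M$, choose the benefits so that $u_j(1)=Mf_j-1/|B|$ for $j\in B$, $u_i(1)=Mf_i$, and $u_j(1)=2Mf_j$ otherwise. Then $\mu(1)=M$, the active set is $B$, and only $i$ is marginal. As $M\to\infty$, the right side of \eqref{eq:NH} tends to $1-\frac12\sum_B(1-\theta_j)<0$.

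The last two claims follow by taking $E_i=E_{\min}$ in (a) and $f_i=f_{\max}$ in (b), which maximize the respective sums. \epf

For an example, take $E=(4,4,4,1)$ and $f\propto(249,249,249,1000)$. Response 4 has the largest $g_i$, so it is the only one used at small $\kappa$. With $t=e^\kappa-1$, it is silent exactly when
\[
t+\frac{3}{4+6t+4t^2+t^3}<0.747 .
\]
The left side is $0.75$ at $t=0$ and is below $0.746$ at $t=0.07$. The response is abandoned at $\kappa\approx0.031$ and returns at $\kappa\approx0.105$.

\subsection{The number of transitions}

Call $(i,j)$ an \emph{inversion} if $E_i<E_j$ and $g_i>g_j$. In such a pair, $j$ is the richer nutrient but $i$ has the larger expected benefit.

\begin{theorem}\label{thm:count}
Let $n\ge2$, let the frequencies and diagonal benefits be positive, and let $V$ be the number of inversions. The number of exits $X$ and the number of transitions $T$ satisfy
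\[
X\le\min\Big\{V,\ \frac{(n-2)(n-3)}2\Big\},\qquad T\le n-1+2X\le(n-2)^2+1 .
\]
For every $n\ge2$ there is a nonempty open set of parameters $(f,E)$ on which $X=(n-2)(n-3)/2$ and there are exactly $(n-2)^2+1$ transitions, all at different values of $\kappa$.
\end{theorem}

Equal benefits and equal frequencies both give $V=0$, so this theorem also contains Lemma~1 of~\cite{dri}.

\medskip
\noindent{\it Proof of the upper bounds.} There are $n+X$ spells, and at least one begins at $0$. Hence $T\le n-1+2X$, and it remains to bound $X$.

Label the responses so that $E_1\ge\dots\ge E_n$. We form a graph whose vertices are the spells $J=(l_J,r_J)$, with an arrow $J\to K$ whenever
\[
l_J<l_K<r_J<r_K .
\]
Connectedness will always ignore the direction of the arrows.

\emph{Step 1: distinct arrows give distinct inversions.} Let $J\to K$, where $J$ belongs to $i$ and $K$ to $j$. At $l_K$, response $i$ is active and $j$ is not, so $v_i<v_j$. At $r_J$ the reverse holds. By \eqref{eq:cross}, $(i,j)$ is an inversion, and in particular $j<i$. The unique root of $v_i=v_j$ lies in $J\cap K$, so the pair $(i,j)$ determines both spells.

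\emph{Step 2: every component contains an unbounded spell.} Suppose that a component $\mathcal C$ consists of bounded spells. Their union is an interval $(s,t)$ with $0\le s<t<\infty$.

Any spell $K$ that contains $s$ or $t$ must contain all of $(s,t)$. Indeed, if $s\in K$ and $r_K<t$, then $r_K$ lies in some $J\in\mathcal C$, and $K\to J$. If $t\in K$ and $l_K>s$, then $l_K$ lies in some $J\in\mathcal C$, and $J\to K$. In both cases $K\in\mathcal C$, which is impossible because $K\not\subset(s,t)$.

Put $B=A(s)\cup A(t)$, where $A(0)$ is taken to be empty. All members of $B$ are active throughout $(s,t)$. Let $i$ be a response with a spell in $\mathcal C$. Different spells of $i$ are disjoint, so $i\notin B$.

By continuity, no member of $B$ is silent at $t$, and \eqref{eq:B} gives $R_{B,i}(t)\le F_B/f_i$. The same holds at $s$ if $s>0$. If $s=0$, every $j\in B$ is active near $0$ and so has maximal $g_j$. Then $E_i/E_j\le f_j/f_i$, and \eqref{eq:zero} gives $R_{B,i}(0+)\le F_B/f_i$. In either case Lemma~\ref{lem:convex} yields $R_{B,i}\le F_B/f_i$ on all of $(s,t)$. By \eqref{eq:A}, $i$ is nowhere active in $(s,t)$, a contradiction.

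The graph therefore has $n+X$ vertices and at most $n$ components, so it has at least $X$ arrows. Step~1 gives $X\le V$.

\emph{Step 3: removing redundant arrows.} Call a spell of $i$ \emph{leading} if, at some point of it, fewer than three active responses have labels below $i$.

Let $J$ be a bounded spell of $i$. Each term in \eqref{eq:three} is less than one, so at least three members of $A(r_J)$ have benefits larger than $E_i$. Take the three smallest labels in $A(r_J)$, and let $K_1(J),K_2(J),K_3(J)$ be their spells containing $r_J$. These spells are leading, and their owners have benefits larger than $E_i$. If any of the three arrows $J\to K_m(J)$ are present, keep one of them and delete the others. Do this for every bounded $J$.

We claim that every spell is still connected to an unbounded one. Suppose first that $J$ is bounded and leading. At some $\kappa\in J$, one of the three spells $K=K_m(J)$ does not contain $\kappa$. Then $l_J<\kappa\le l_K<r_J<r_K$, so $J\to K$ was present. Hence $J$ retains an arrow to a leading spell of a response with a smaller label. Repeating this, we connect every leading spell to an unbounded spell by retained arrows.

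The head of a deleted arrow is leading, and its tail retains an arrow to a leading spell. Both ends thus remain connected to unbounded spells. Together with Step~2 this proves the claim, and so at least $X$ arrows remain.

\emph{Step 4: counting.} Arrows leave only bounded spells. Suppose that $i$ has a bounded spell, so that $i\ge4$, and let $J$ be its first spell. Let $j_1,j_2,j_3$ be the owners of the spells $K_m(J)$.

At $r_J$ we have $v_{j_m}<v_i$, and by \eqref{eq:cross} this persists for all larger $\kappa$. By the argument of Step~1, no later spell of $i$ has an arrow to a spell of $j_m$. An arrow from $J$ to a spell of $j_m$ can only end at $K_m(J)$, and at most one of these three was kept. Each of the other $i-4$ responses with labels below $i$ receives at most one arrow from the spells of $i$. So at most $i-3$ remaining arrows leave the spells of $i$, and
\[
X\le\sum_{i=4}^n(i-3)=\frac{(n-2)(n-3)}2 .
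\]
This proves the upper bounds. \epf

The parameters that attain them are constructed in Appendix~B.

\section{Asymptotics of the cascade and extreme values}

We use the random environment of~\cite{dri}. The pairs $(w_i,E_i)$ are independent copies of a pair $(w,E)$ of independent positive random variables, and the frequencies are proportional to the abundances $w_i$. The benefit $E$ is bounded, with essential supremum $\bar E$. By scale invariance we take $f_i=w_i$, so that the $g_i$ are independent copies of $g=wE$. Write $\kappa_2\le\kappa_3\le\cdots$ for the transition points. The first of them, $\kappa^*=\kappa_2$, is the coding transition.

We use the following facts from extreme value theory~\cite{resnick,dehaan}. Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit-rate Poisson process on $(0,\infty)$, let a subscript $(j)$ denote the $j$th largest of $n$ values, and let $\Rightarrow$ denote convergence in distribution. If $g$ is in the Weibull domain of attraction with index $\beta$, or in the Gumbel domain, there are constants $a_n,b_n>0$ such that, for every $m$,
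\begin{equation}\label{eq:evt}
\Big(\frac{g_{(j)}-a_n}{b_n}\Big)_{j\le m}\Rightarrow(\xi_j)_{j\le m},\qquad \varepsilon_n:=\frac{b_n}{a_n}\to0 .
\end{equation}
Here $\xi_j=-\Gamma_j^{1/\beta}$ in the Weibull case and $\xi_j=-\ln\Gamma_j$ in the Gumbel case. If instead $\mathbb P(w>x)$ is regularly varying with index $-\gamma<0$, there are constants $c_n$ such that, for every $m$,
\begin{equation}\label{eq:frechet}
(w_{(j)}/c_n)_{j\le m}\Rightarrow(W_j)_{j\le m},\qquad W_j=\Gamma_j^{-1/\gamma}.
\end{equation}
In this last case, the \emph{limit system} has infinitely many nutrients, with abundances $W_j$ and with benefits that are copies of $E$, independent of each other and of the $W_j$. Its solution is defined by \eqref{eq:water}, where the sum has finitely many nonzero terms because $v_j\to\infty$.

\subsection{Limit laws in the three classes}

\begin{theorem}\label{thm:limit}
In the random environment above, fix $m\ge2$ and let $n\to\infty$.

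\smallskip\noindent{\bf (i) Weibull class.} If $g$ is in the Weibull domain with index $\beta$, then
\[
\Big(\frac{\bar E\kappa_k}{\varepsilon_n}\Big)_{2\le k\le m}\Rightarrow\Big(\sum_{j<k}\big(\Gamma_k^{1/\beta}-\Gamma_j^{1/\beta}\big)\Big)_{2\le k\le m}.
\]

\noindent{\bf (ii) Gumbel class.} If $g$ is in the Gumbel domain, then $(\bar E\kappa_k/\varepsilon_n)_{2\le k\le m}$ converges in distribution to the first $m-1$ points of a unit-rate Poisson process.

In both (i) and (ii), with probability tending to one, $\kappa_k$ is the entry of the response with the $k$th largest $g_i$, for $2\le k\le m$.

\smallskip\noindent{\bf (iii) Fr\'echet class.} If the tail of $w$ is regularly varying with index $-\gamma<0$, then $(\kappa_k)_{2\le k\le m}$ converges in distribution, without rescaling, to the first $m-1$ transition points of the limit system. These are almost surely positive and finite. For every $\kappa>0$,
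\begin{equation}\label{eq:law}
\lim_{n\to\infty}\mathbb P(\kappa^*\ge\kappa)=\frac{\big\langle(1-e^{-\kappa E})^\gamma\big\rangle}{\big\langle(e^{\kappa E}-1)^\gamma\big\rangle},
\end{equation}
where the brackets average over $E$. The limit system has an exit with positive probability if and only if $E$ is not almost surely constant.
\end{theorem}

The proof is in Appendix~C.

\subsection{Discussion}

If $g$ has a density proportional to $(a-x)^{\beta-1}$ on $(0,a)$, then $\varepsilon_n$ is of order $n^{-1/\beta}$. If its density is proportional to $e^{-x^\delta}$, then $\varepsilon_n\sim1/(\delta\ln n)$. These are the scales obtained in~\cite{dri} for the mean of $\kappa^*$. Theorem~\ref{thm:limit} concerns distributions rather than means. It shows that the same scales govern every fixed later transition, and it gives the constants and the joint fluctuations.

For power laws our conclusion differs from that of~\cite{dri}, where $\kappa^*$ is said to diverge with $n$. By \eqref{eq:law} it stays of order one. The case $E\equiv1$ gives an independent check. There $\kappa^*=\ln(w_{(1)}/w_{(2)})$, by the exact formula in~\cite{dri}. If $\mathbb P(w>x)=x^{-\gamma}$ for $x\ge1$, this is the top spacing of an exponential sample. Hence $\mathbb P(\kappa^*\ge\kappa)=e^{-\gamma\kappa}$ for every $n$, in agreement with \eqref{eq:law}.

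\section{Conclusion}

Perfectly specific responses do not guarantee that an optimal cell only adds to its repertoire as information becomes cheaper. It can drop a response once at least three richer nutrients are being used. We have determined which benefit vectors and which frequency vectors permit this, and have shown that it can raise the number of transitions from $n-1$ to $(n-2)^2+1$ and no further. In the large random environments considered here, the first transitions are all entries with high probability in the Weibull and Gumbel classes. With power-law abundances and unequal benefits, exits survive in the limit.

All of these results assume diagonal benefits. With off-diagonal benefits the explicit solution \eqref{eq:water} is no longer available, and we make no claim about the length of those cascades.

\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:convex}}

We first bound the derivatives of $\phi(x)=\frac x2+\frac x2\coth\frac x2=1+\frac x2+\frac{x^2}{12}+\cdots$. With $z=x/2>0$,
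\[
\phi''(x)=\frac{z\cosh z-\sinh z}{2\sinh^3z}>0,\qquad
\phi'''(x)=\frac{3\sinh x-x(2+\cosh x)}{8\sinh^4z}<0 .
\]
The second sign holds because the numerator equals $-\sum_{k\ge2}(2k-2)x^{2k+1}/(2k+1)!$. It follows that
\[
\phi\ge1+\frac x2,\qquad \phi'\ge\frac12,\qquad 0<\phi''\le\frac16 .
\]
Define $q>0$ on $(1,\infty)$ by $q(\phi(x))=x\phi'(x)$, so that $\kappa\,d\phi_j/d\kappa=q(\phi_j)$. Differentiating the definition gives
\begin{align}
q'(\phi)&=1+\frac{x\phi''}{\phi'}\le1+\frac x3<\phi,\label{eq:q1}\\
q''(\phi)&=\frac1{\phi'}\Big[\frac{\phi''}{\phi'}+x\frac{\phi'''}{\phi'}-x\Big(\frac{\phi''}{\phi'}\Big)^2\Big]\le\frac{\phi''}{(\phi')^2}\le\frac23 .\label{eq:q2}
\end{align}

We now treat the terms of $R_{B,i}$ separately, using $d/d\phi_i=q(\phi_i)^{-1}\kappa\,d/d\kappa$. For $\rho=1/u_i$,
\[
\frac{d\rho}{d\phi_i}=\frac{\phi_i\rho}{q(\phi_i)},\qquad
\frac{d^2\rho}{d\phi_i^2}=\frac{\rho}{q(\phi_i)^2}\Big[q(\phi_i)+\phi_i\big(\phi_i-q'(\phi_i)\big)\Big],
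\]
and the second derivative is positive by \eqref{eq:q1}. For $\rho=u_j/u_i$, put $\Delta=\phi_j-\phi_i$. Then
\[
\frac{d\rho}{d\phi_i}=-\frac{\Delta\,\rho}{q(\phi_i)},\qquad
\frac{d^2\rho}{d\phi_i^2}=\frac{\rho}{q(\phi_i)^2}\Big[\Delta^2-\big(q(\phi_j)-q(\phi_i)-q'(\phi_i)\Delta\big)\Big].
\]
By Taylor's theorem and \eqref{eq:q2}, the square bracket is at least $2\Delta^2/3$. Thus $R_{B,i}$ is strictly convex in $\phi_i$. It tends to infinity because it exceeds $1/u_i$.

Adding the first derivatives gives
\[
\frac{dR_{B,i}}{d\phi_i}=\frac{N_{B,i}}{u_i\,q(\phi_i)},\qquad N_{B,i}=\phi_i-\sum_{j\in B}u_j(\phi_j-\phi_i).
\]
As $\kappa\to0$ we have $\phi_i\to1$, $u_iq(\phi_i)\to\frac12$ and $u_j(\phi_j-\phi_i)\to\frac12(1-E_i/E_j)$. Also $1/u_i\to0$ and $u_j/u_i\to E_i/E_j$. These limits give \eqref{eq:zero}. \epf

\subsection{Construction of the longest cascade}

For regular parameters exactly one spell begins at $0$, so $T=n-1+2X$, and the transition points are distinct. This settles $n\le3$, apart from openness, which is checked at the end. Let $n\ge4$.

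We start from a group of identical responses on the verge of exiting, and detach them one at a time by ever smaller perturbations. Changing one variable at a time, at ever finer scales, is also how Mairal and Yu~\cite{mairal} built the longest Lasso path.

A \emph{witness} for $i$ is an interval $[x,y]$ with $D_i(x)>0>D_i(y)$. It contains an exit of $i$, and it remains a witness after a small change of parameters. For $1\le k\le n-3$, say that a system is at \emph{stage $k$} if it has a bundle of $k$ responses with identical frequency and benefit, and a point $\kappa_0$, with the following properties. Here $b$ denotes a member of the bundle and $A=A(\kappa_0)$.
\begin{enumerate}
\item The marginal responses at $\kappa_0$ are exactly those of the bundle.
\item The function $R=R_{A,b}$ has its minimum at $\kappa_0$.
\item There are $\sum_{l=k+1}^{n-3}l$ witnesses in $(0,\kappa_0)$, and those for the same response are disjoint.
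\end{enumerate}

\emph{The first stage.} Give the responses in $A=\{1,2,3\}$ benefit $4$, and give the other $n-3$ responses benefit $1$ and frequency $1$. By \eqref{eq:zero} the initial slope of $R$ is $2-9/4<0$, so $R$ has a minimum at some $\kappa_0>0$. Set $f_1=f_2=f_3=R(\kappa_0)/3$. At $\kappa_0$ we then have $f_j(v_b-v_j)=1/3$ for $j\in A$, so $\mu=v_b$. This system is at stage $n-3$.

\emph{From stage $k$ to stage $k-1$.} By \eqref{eq:B}, $F_A/f_b=R(\kappa_0)$. Near $\kappa_0$ we thus have $D_b=u_b(R-R(\kappa_0))$. Fix $x<\kappa_0$, to the right of all the existing witnesses, with $D_b(x)>0$.

Let $k\ge2$. Choose $c\ne b$ in the bundle, and raise its benefit to $E_b+\epsilon$. The function $\rho=u_c/u_b$ now has a negative derivative, and tends to $1$ pointwise as $\epsilon\to0$. By Lemma~\ref{lem:convex}, $R+\rho=R_{A\cup\{c\},b}$ has a unique minimum, at some $\kappa_1>\kappa_0$. For any fixed $\kappa'>\kappa_0$ and small $\epsilon$, this function is larger at $\kappa'$ than at $\kappa_0$, so $\kappa_1<\kappa'$. Hence $\kappa_1\to\kappa_0$ as $\epsilon\to0$.

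Put $\eta=\frac12[R(\kappa_1)-R(\kappa_0)]>0$. Multiply the frequencies in $A$ by a common factor, and change $f_c$, so that
\[
\frac{F_A}{f_b}=R(\kappa_0)+\eta,\qquad \frac{f_c}{f_b}=\rho(\kappa_1)+\eta .
\]
All these changes vanish as $\epsilon\to0$. For small $\epsilon$ the old witnesses therefore survive, and all $k$ members of the old bundle are still active at $x$.

Since $\kappa_1$ minimizes $R+\rho$, we have $\rho(\kappa_0)>\rho(\kappa_1)+2\eta$. Hence
\[
\rho(\kappa_1)<f_c/f_b<\rho(\kappa_0),
\]
which says that $v_c>v_b$ at $\kappa_0$ and $v_c<v_b$ at $\kappa_1$. At $\kappa_0$, \eqref{eq:A} gives $D_b\le-\eta u_b<0$. So $b$ and its remaining copies are silent there, and so is $c$. The interval $[x,\kappa_0]$ is thus a new witness for each of these $k$ responses.

At $\kappa_1$, for small $\epsilon$, the responses with $v_j<v_b$ are exactly those of $A\cup\{c\}$, and $v_j=v_b$ holds only in the remaining bundle. Moreover $(F_A+f_c)/f_b=R(\kappa_1)+\rho(\kappa_1)$, so equality in \eqref{eq:A} gives $D_b(\kappa_1)=0$. The system is now at stage $k-1$, with the point $\kappa_1$.

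\emph{The last stage.} At stage $1$, choose $x$ as above and increase the frequencies in $A$ slightly. This makes $[x,\kappa_0]$ one more witness, for a total of $\sum_{l=1}^{n-3}l=(n-2)(n-3)/2$. By Lemma~\ref{lem:generic}, a further small change of $f$ makes the system regular and keeps all witnesses. The upper bounds then force $X=(n-2)(n-3)/2$ and $T=(n-2)^2+1$.

Finally, for any $n\ge2$, apply Lemma~\ref{lem:generic} with $\Lambda$ beyond the last transition. All these transitions persist, at distinct points, on a neighborhood of the parameters. The upper bound excludes any others. This completes the proof of Theorem~\ref{thm:count}. \epf

\subsection{Proof of Theorem~\ref{thm:limit}}

\noindent{\bf Weibull and Gumbel classes.} Label the responses in decreasing order of $g_i$. Below, $o(1)$ denotes a quantity that tends to zero in probability.

We first show that $E_j=\bar E+o(1)$ for each fixed $j$. Take $0<E'<E''<\bar E$ and put $\lambda=(E''/E')^{1/2}$. By independence,
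\[
\mathbb P\Big(g>\frac{a_n}{\lambda},\,E\le E'\Big)\le\mathbb P\Big(w>\frac{a_n}{\lambda E'}\Big)\le\frac{\mathbb P(g>\lambda a_n)}{\mathbb P(E>E'')} .
\]
By \eqref{eq:evt}, $g_j/a_n=1+o(1)$ for each fixed $j$. The case $j=1$ implies $n\,\mathbb P(g>\lambda a_n)\to0$. So, with probability tending to one, no nutrient has both $g_i>a_n/\lambda$ and $E_i\le E'$, while $g_j>a_n/\lambda$. This proves the claim.

Put $z_j=(g_j-a_n)/b_n$, fix $L>1$, and write $\kappa=\varepsilon_n\tau/\bar E$ with $0<\tau\le L$. All error terms below are uniform in $\tau$. We have $1/v_j=\kappa g_je^{\ell(\kappa E_j)}$, where $\ell(x)=\ln\int_0^1e^{sx}ds$ satisfies $0<\ell'<1$. Therefore
\begin{align*}
\ln(v_k/v_j)&=\varepsilon_n\big(z_j-z_k+o(1)\big)&&(j,k\le m),\\
\ln(v_m/v_j)&\le\ln(g_{m+1}/g_m)+\kappa(\bar E-E_m)=\varepsilon_n\big(z_{m+1}-z_m+o(1)\big)&&(j>m).
\end{align*}
The limits $\xi_j$ are strictly decreasing. So, with probability tending to one,
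\begin{equation}\label{eq:order}
v_1<\dots<v_m<\min_{j>m}v_j\qquad\text{for all }0<\tau\le L .
\end{equation}
Since $u_j=(1+o(1))/(\varepsilon_n\tau)$ for $j\le m$, Eq.~\eqref{eq:D} then gives
\[
D_k=1-\frac{S_k+o(1)}{\tau},\qquad S_k=\sum_{j<k}(z_j-z_k),\qquad 2\le k\le m .
\]

If a response $k\le m$ exited in this range, the active set at the exit would lie in $\{1,\dots,k-1\}$. The sum in \eqref{eq:three} would then be $o(1)$, so the probability of such an exit tends to zero. By \eqref{eq:order}, the responses $2,\dots,m$ enter in order, before any $j>m$. Hence on the event $S_m<L-1$, apart from a set of vanishing probability, $\kappa_k$ is the entry of response $k$ and $\bar E\kappa_k/\varepsilon_n=S_k+o(1)$. As $S_m$ is tight and $L$ is arbitrary,
\[
(\bar E\kappa_k/\varepsilon_n)_{2\le k\le m}\Rightarrow\Big(\sum_{j<k}(\xi_j-\xi_k)\Big)_{2\le k\le m}.
\]
This proves (i). In the Gumbel case the successive increments of the limit, starting from $0$, are
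\[
k(\xi_k-\xi_{k+1})=k\ln(\Gamma_{k+1}/\Gamma_k),\qquad k\ge1 .
\]
The variables $(\Gamma_k/\Gamma_{k+1})^k$ are independent and uniform on $(0,1)$, a form of R\'enyi's representation of order statistics~\cite{renyi}. The increments are therefore independent unit exponentials, which proves (ii).

\medskip\noindent{\bf Fr\'echet class.} Label the responses in decreasing order of abundance. The benefits remain independent copies of $E$, independent of the abundances. By \eqref{eq:frechet} and Skorokhod's representation theorem, we may assume that $f_j=w_{(j)}/c_n\to W_j$ almost surely for every $j$, and that the same benefits $E_1,E_2,\dots$ serve for all $n$ and for the limit system.

Fix $\Lambda>0$. By \eqref{eq:A} with $B=\{1\}$, a response $j$ is silent if $f_j/f_1<u_j/(1+u_1)$. On $(0,\Lambda]$,
\begin{equation}\label{eq:trunc}
\frac{u_j}{1+u_1}\ge\frac{1-e^{-\kappa E_1}}{e^{\kappa\bar E}-1}\ge c(\Lambda,E_1)>0 .
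\end{equation}
Since $W_j\to0$, there is a finite random $M$ such that all $j>M$ are silent on $(0,\Lambda]$, in the limit system and for all large $n$. Removing silent responses does not change the solution of \eqref{eq:water}.

Each vector $(W_1,\dots,W_M)$, for fixed $M$, has a density and is independent of the benefits. So almost surely every finite truncation of the limit system is regular. By Lemma~\ref{lem:generic}, the transitions in $(0,\Lambda]$ converge whenever $\Lambda$ is not a transition point of the limit system.

The limit system has infinitely many transitions. Otherwise its active set would be a fixed finite set $A$ for large $\kappa$. We would then have $\mu\to1/F_A>0$, while $v_j\to0$ for any fixed $j\notin A$, which would make $j$ active. This proves the convergence of $(\kappa_2,\dots,\kappa_m)$ to positive, finite limits.

We next compute the law of $\kappa^*$ in the limit system. By \eqref{eq:water}, $A(\kappa)=\{r\}$ if and only if
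\begin{equation}\label{eq:alone}
W_j(e^{\kappa E_j}-1)\le W_r(1-e^{-\kappa E_r})\qquad\text{for all }j\ne r .
\end{equation}
After division by $\kappa$, the left side increases with $\kappa$ and the right side decreases. Hence $\kappa^*\ge\kappa$ if and only if some $r$ satisfies \eqref{eq:alone}, and there is at most one such $r$.

The pairs $(W_j,E_j)$ form a Poisson process whose intensity is the product of $\gamma w^{-\gamma-1}dw$ and the law of $E$. The expected number of points with $W_j(e^{\kappa E_j}-1)>y$ is $Cy^{-\gamma}$, where $C=\langle(e^{\kappa E}-1)^\gamma\rangle$. The Mecke formula~\cite{last} computes the expected number of $r$ satisfying \eqref{eq:alone} by integrating, against the intensity, the probability that an added point satisfies it. Thus
\[
\mathbb P(\kappa^*\ge\kappa)=\Big\langle\int_0^\infty\exp\Big[-\frac{Cw^{-\gamma}}{(1-e^{-\kappa E})^\gamma}\Big]\gamma w^{-\gamma-1}dw\Big\rangle=\frac{\langle(1-e^{-\kappa E})^\gamma\rangle}{C}.
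\]
This is continuous in $\kappa$, so \eqref{eq:law} follows.

If $E$ is constant, truncation and \eqref{eq:three} exclude exits. Otherwise, choose $0<E'<E''$ in the support of $E$, and an integer $k$ with $k(1-E'/E'')>2$. The proof of Theorem~\ref{thm:exit}(a) gives a system with one benefit $E'$ and $k$ benefits $E''$ in which some $D_i$ changes from positive to negative. This sign change persists, within a fixed interval $(0,\Lambda]$, on an open set of parameters. The density of $(W_1,\dots,W_{k+2})$ is positive on all strictly decreasing positive sequences. So, with positive probability, the first $k+1$ nutrients of the limit system lie in this open set up to relabeling, and $W_{k+2}$ is so small that \eqref{eq:trunc} makes all others silent on $(0,\Lambda]$. On this event the limit system has an exit. \epf

\end{document}
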